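\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ks}{k_{\mathrm{sum}}}
\newcommand{\km}{k_{\mathrm{max}}}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\abs}{abs}

\title{Limits of Flow Separability for Contractive Monotone Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone system that contracts in a weighted one norm or infinity norm has a Lyapunov function that is a sum or a maximum of terms, each depending on one component of the vector field. We ask how many components a term must involve when the norm is arbitrary. We study global Lyapunov functions for $\dot x=-x+T(x)$ on $\R^n$, where $T$ preserves order and has Lipschitz constant $\gamma<1$ in some norm. For maxima, the worst-case answer is exactly $\lceil\gamma n\rceil$. For sums, it is $\lceil\gamma^2n\rceil$ up to a factor $O(\log(2/\gamma))$, and it is $n$ when $1-\gamma\le10^{-5}/n$. If $n$ is a perfect square, sums of one-component terms always suffice if and only if $\gamma\le2/(1+\sqrt n)$. We also show that, among open convex contraction conditions on a Metzler Jacobian, only those implying contraction in a weighted $\ell_p$ norm guarantee one-component terms. The lower bounds come from a single smooth system that imitates a linear differential inclusion.
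\end{abstract}

\section{Introduction}
A \emph{monotone} system is one whose solutions stay ordered if they start ordered \cite{Smith}. Such systems often have Lyapunov functions that are sums or maxima of functions of one state variable. This is always so for asymptotically stable linear monotone systems \cite{Rantzer}, and the nonlinear case is treated in \cite{Dirr}.

A \emph{contractive} system is one whose solutions approach each other exponentially \cite{LS,Sontag}. For these systems, the norm of the vector field is a Lyapunov function. Coogan \cite{Coogan16} combined the two properties and introduced \emph{flow separable} Lyapunov functions,
\begin{align}\label{eq:flowsep}
\textstyle\sum_i W_i(f_i(x))\qquad\text{and}\qquad\max_i W_i(f_i(x)),
\end{align}
which can be evaluated from velocity measurements alone. He obtained the first from contraction in a weighted $\ell_1$ norm and the second from contraction in a weighted $\ell_\infty$ norm.

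Later work allows state-dependent weights \cite{Coogan19,Kawano} and characterizes contraction of monotone systems in general norms \cite{JDB}. Manchester and Slotine \cite{MS} ask when a nonseparable contraction metric of a monotone system can be replaced by a separable one. The analogous question for \eqref{eq:flowsep} is whether the choice of norm in \cite{Coogan16} matters. For linear systems it does not.

Here we show that for nonlinear systems it does, and we measure by how much. We let each term in \eqref{eq:flowsep} depend on $k$ components of $f$. Consider systems $\dot x=-x+T(x)$ on $\R^n$, $n\ge2$, where $T$ is continuously differentiable, order preserving, and $\gamma$-Lipschitz in some norm, with $0<\gamma<1$. Up to a time scale, this covers all contractive monotone systems on $\R^n$ with bounded Jacobian. Let $\km$ and $\ks$ be the least $k$ for which every such system has a global Lyapunov function of the respective form. We prove
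\begin{align}\label{eq:main}
\km=\lceil\gamma n\rceil,\qquad
\frac{\gamma^2n}{256\ln(14/\gamma)}<\ks\le\lceil6\gamma^2n\rceil .
\end{align}
Thus at any fixed coupling strength, however weak, some systems require a term that involves a fixed fraction of all velocities. For square $n$, we find that $\ks=1$ exactly when $\gamma\le2/(1+\sqrt n)$. We also prove a converse to the theorems of \cite{Coogan16} for open convex conditions on the Jacobian: the $\ell_\infty$ hypothesis cannot be weakened, and the $\ell_1$ hypothesis can be weakened to $\ell_p$ and no further.

The closest negative results we know are the examples in \cite{Dirr}, which concern terms in one \emph{state} variable. We know of no earlier lower bound of the kind in \eqref{eq:main}. Our upper bound for sums adapts Barvinok's approximation of norms by polynomials \cite{Barvinok}, which was applied to switched systems in \cite{PJ}.

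Sections \ref{sec:notation} and \ref{sec:setup} fix notation and define the problem. Section \ref{sec:sim} states the construction behind the lower bounds, whose proof is in the appendix. Section \ref{sec:main} proves \eqref{eq:main} and the converse, and Section \ref{sec:examples} gives explicit obstructions. Sections \ref{sec:discussion} and \ref{sec:conclusions} discuss the scope of the results and what remains open.

\section{Notation}\label{sec:notation}
Inequalities between vectors or matrices are entrywise, and \emph{Metzler} means nonnegative off the diagonal. For $S\subseteq\{1,\ldots,n\}$, the vector $y_S$ is $y$ with the entries outside $S$ set to zero. We write $\one=(1,\ldots,1)^T$, $e_i$ for the coordinate vectors, and $\abs(y)$ for the entrywise absolute value.

A norm $N$ has operator norm $\|\cdot\|_N$ and matrix measure $\mu_N(A)=\lim_{h\downarrow0}(\|I+hA\|_N-1)/h$. It is \emph{absolute} if $\abs(y)\le\abs(z)$ implies $N(y)\le N(z)$. For $v>0$, the weighted norm $|y|_{p,v}=|\mathrm{diag}(v)y|_p$ has measure $\mu_{p,v}$. A \emph{list} is a nonempty finite multiset.

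\section{Problem Setup}\label{sec:setup}
Let $n\ge2$ and
\begin{align}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{align}
where $f$ is continuously differentiable with Jacobian $J$. The system is monotone when $J(x)$ is always Metzler. It is contractive when $\mu_N(J(x))\le c<0$ for some norm $N$ and all $x$. The \emph{flow} $y=f(x)$ obeys $\dot y=J(x)y$.

We use the definition of \cite{Coogan16}: a \emph{Lyapunov function} is continuous, nonnegative, radially unbounded and zero only at the equilibrium, and along each trajectory it is nonincreasing and tends to zero. Neither smoothness nor strict decrease is required.

\begin{definition}
A function $W:\R^n\to\R$ has \emph{sum order} $k$, respectively \emph{max order} $k$, if
\begin{align*}
W(y)=\sum_{|S|=k}W_S(y_S),\ \text{ resp. }\ W(y)=\max_{|S|=k}W_S(y_S),
\end{align*}
for some real-valued functions $W_S$. A Lyapunov function $W(f(x))$ is then a \emph{flow Lyapunov function} of that order.
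\end{definition}

Order one is \eqref{eq:flowsep}, and each order includes the lower ones.

\begin{definition}
System \eqref{eq:sys} has \emph{gain} $\gamma\in(0,1)$ if, for some norm $N$ and all $x$, the matrix $B(x)=J(x)+I$ satisfies $B(x)\ge0$ and $\|B(x)\|_N\le\gamma$. We let $\ks(n,\gamma)$, respectively $\km(n,\gamma)$, be the least $k\ge1$ such that every system on $\R^n$ with gain $\gamma$ has a flow Lyapunov function of sum order $k$, respectively max order $k$.
\end{definition}

A system with gain $\gamma$ is monotone and contractive. Conversely, if $f$ is monotone and contractive and $J$ is bounded, then $hf$ has a gain for small $h>0$. Indeed, the limit defining $\mu_N$ is monotone, hence uniform on compact sets.

\begin{prop}\label{prop:basic}
Let \eqref{eq:sys} be contractive.
(i) The map $f$ is a diffeomorphism of $\R^n$.
(ii) If $M$ is any norm with $\mu_M(J(x))\le0$ for all $x$, then every positive power of $M(f(x))$ is a Lyapunov function. This holds in particular if $\|J(x)+I\|_M\le1$.
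(iii) The norm in the definition of gain can be taken absolute.
\end{prop}
\begin{proof}
Averaging $J$ along a segment and using $N(Az)\ge-\mu_N(A)N(z)$ gives $N(f(x)-f(x'))\ge|c|N(x-x')$. So $f$ is an injective local diffeomorphism with closed image, which proves (i). For (ii), $M(f(x))$ is nonincreasing and $N(f(x))$ tends to zero by \cite[Proposition 2]{Coogan16}, and (i) gives the other properties. For (iii), use the absolute norm $\inf\{N(z):z\ge\abs(y)\}$, and note that $z\ge\abs(y)$ implies $Bz\ge\abs(By)$.
\end{proof}

By (ii), $\ks$ and $\km$ are at most $n$. By (i), if $W(f(x))$ is a Lyapunov function, then $W$ is continuous, nonnegative and radially unbounded, with $W(0)=0$.

\section{Imitating a Differential Inclusion}\label{sec:sim}
A \emph{Jacobian class} is a nonempty open convex set $\A\subset\R^{n\times n}$ whose members are Metzler and have negative measure in one common norm. By openness, their off-diagonal entries are positive. An \emph{$\A$-system} is a smooth system \eqref{eq:sys} with $f(0)=0$ whose Jacobian stays in a compact subset of $\A$. It is monotone and contractive.

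The flow of an $\A$-system solves the inclusion $\dot y\in\A y$, but it uses only one velocity at each point. We show that a function of order less than $n$ can nevertheless be forced to respect many velocities at once.

\begin{definition}
A vector $d$ is \emph{admissible at} $y\ne0$ if $Ay=\lambda d$ for some $A\in\A$ and $\lambda>0$. A pair $(a,b)$ is \emph{admissible} if $b-a$ is admissible at every point of the segment $[a,b]$.
\end{definition}

Both conditions are open. Indeed, if $Ay=\lambda d$ and $(y',d')$ is near $(y,d)$, then
\begin{align}\label{eq:open}
A'=A+(\lambda d'-Ay')\,y'^T/|y'|_2^2
\end{align}
is near $A$ and satisfies $A'y'=\lambda d'$. In particular, if $d$ is admissible at $y$, then $(y,y+\tau d)$ and $(y-\tau d,y+\tau d)$ are admissible for small $\tau>0$.

\begin{thm}\label{thm:sim}
Let $(a_j,b_j)$, $j=1,\ldots,m$, be admissible pairs for a Jacobian class $\A$. There are an $\A$-system, a finite set $\Xi\subset\R^n$, a number $r_0\ge1$ and a ball $\mathcal B$ about the origin with the following properties. For $W$ of sum order $n-1$, respectively max order $n-1$, put
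\begin{align*}
\Wb(y)=\frac1{|\Xi|}\sum_{\xi\in\Xi}W(y+\xi),\ \text{ resp. }\ \max_{\xi\in\Xi}W(y+\xi).
\end{align*}
If $W(f(x))$ is nonincreasing along trajectories, then
\begin{align}\label{eq:sim}
\Wb(rb_j)\le\Wb(ra_j)\qquad\forall j,\ \forall r\ge r_0 .
\end{align}
If $W(f(x))$ is strictly decreasing along nonconstant trajectory arcs in $\mathcal B$, then $\Wb(r_0b_j)<\Wb(r_0a_j)$ for all $j$.
\end{thm}

The function $\Wb$ has the same type and order as $W$, and it is radially unbounded if $W$ is.

For an absolute norm $N$ and $\gamma\in(0,1)$, define the Jacobian class
\begin{align*}
\A(N,\gamma)=\{B-I:\ B>0,\ \|B\|_N<\gamma\}.
\end{align*}
Its systems have gain $\gamma$.

\begin{prop}\label{prop:adm}
If $y>0$, $y+d>0$ and $N(y+d)<\gamma N(y)$, then $d$ is admissible at $y$ for $\A(N,\gamma)$.
\end{prop}
\begin{proof}
Since $N$ is absolute, some $u\ge0$ with $u^Ty=1$ has dual norm $1/N(y)$. Perturb it so that $u>0$, $u^Ty=1$, and its dual norm is below $\gamma/N(y+d)$. Take $B=(y+d)u^T$.
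\end{proof}

The next result reduces lower bounds for sums to a finite problem.

\begin{prop}\label{prop:bal}
Let $N$ be absolute and $k<n$. Let $(y_j,d_j)$, $j=1,\ldots,m$, satisfy $y_j\ge0$, $y_j+d_j\ge0$ and $N(y_j+d_j)<\gamma N(y_j)$. Suppose that, whenever $|S|=k$, the list of pairs $((y_j)_S,(d_j)_S)$ equals the list of pairs $((y_j)_S,-(d_j)_S)$. Then some $\A(N,\gamma)$-system has no flow Lyapunov function of sum order $k$.
\end{prop}
\begin{proof}
Adding the same small multiple of $\one$ to every $y_j$ preserves the hypotheses, so we may assume Proposition \ref{prop:adm} applies. Choose $\tau>0$, and then $\theta>1$, so that all pairs $(y_j-\tau d_j,\ \theta(y_j+\tau d_j))$ are admissible. Take the system of Theorem \ref{thm:sim}, and suppose $W(f(x))$ is a Lyapunov function of sum order $k$. Applying the hypothesis to each term of $\Wb$ gives
\begin{align*}
G(r):=\sum_j\Wb(r(y_j-\tau d_j))=\sum_j\Wb(r(y_j+\tau d_j)).
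\end{align*}
By \eqref{eq:sim}, $G(\theta r)\le G(r)$ for all $r\ge r_0$. This contradicts $G(r)\to\infty$.
\end{proof}

Call two lists $\U,\U'$ of subsets of $\{1,\ldots,n\}$ \emph{$k$-indistinguishable} if, whenever $|S|\le k$, intersecting their members with $S$ produces the same list. This is the bounded indistinguishability of \cite{BIVW}.

\begin{corollary}\label{cor:sets}
Let $k<n$ and let $\U,\U'$ be $k$-indistinguishable lists of $s$-element sets. Suppose $t_0\le|U\cap U'|\le t_1$ for all $U\in\U$ and $U'\in\U'$, where $t_0\ge0$ and $t_1\ge1$. If $2t_1/(s+t_0)<\gamma<1$, then $\ks(n,\gamma)>k$.
\end{corollary}
\begin{proof}
Let $N(y)=\max\{|y|_\infty,\max_{U\in\U}|y_U|_1\}$. For each $(U,U')\in\U\times\U'$ take $y=\one_U+\one_{U'}$ and $d=\one_{U'}-\one_U$. Then $N(y)\ge s+t_0$ and $N(y+d)\le2t_1$. For $|S|=k$, the list of pairs $(U\cap S,U'\cap S)$ is unchanged by swapping the two entries. The swap fixes $y_S$ and reverses $d_S$, so Proposition \ref{prop:bal} applies.
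\end{proof}

\section{Orders of Flow Lyapunov Functions}\label{sec:main}
In Theorems \ref{thm:max}--\ref{thm:lower}, $n\ge2$ and $\gamma\in(0,1)$ are arbitrary.

\begin{thm}\label{thm:max}
$\km(n,\gamma)=\lceil\gamma n\rceil$.
\end{thm}
\begin{proof}
Let $k=\lceil\gamma n\rceil$, and consider a system with gain $\gamma$ in an absolute norm $N$. The vectors $y_S$ with $|S|=k$ have average $(k/n)y$. So the norm $M(y)=\max_{|S|=k}N(y_S)$ satisfies
\begin{align}\label{eq:kn}
(k/n)N\le M\le N .
\end{align}
Hence $M(By)\le\gamma N(y)\le M(y)$, and Proposition \ref{prop:basic} gives the upper bound.

Now let $1\le k<\gamma n$ and take $N=|\cdot|_1$. Choose $\epsilon>0$ with $k+\epsilon(n-k)<\gamma n$. For $|S|=k$, the vector $d^S=-(1-\epsilon)(\one-\one_S)$ is admissible at $\one$ by Proposition \ref{prop:adm}. Choose $\tau>0$ and $\theta>1$ so that all pairs $(\one,b^S)$ with $b^S=\theta(\one+\tau d^S)$ are admissible, and apply Theorem \ref{thm:sim}. Since $b^S$ agrees with $\theta\one$ on $S$, a flow Lyapunov function of max order $k$ would satisfy
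\begin{align*}
\Wb(\theta r\one)\le\max_{|S|=k}\Wb(rb^S)\le\Wb(r\one)\qquad\forall r\ge r_0 .
\end{align*}
This contradicts radial unboundedness.
\end{proof}

When $\gamma$ is small, sums do better than maxima.

\begin{thm}\label{thm:upper}
$\ks(n,\gamma)\le\min\{\lceil\gamma n\rceil,\lceil6\gamma^2n\rceil\}$. Moreover, $\ks(n,\gamma)=1$ if $\gamma\le2/(1+\sqrt n)$.
\end{thm}
\begin{proof}
Take $N$ absolute. The average of $N(y_S)$ over $|S|=k$ also satisfies \eqref{eq:kn}, which gives the first bound.

For the second we use the Kiefer--Wolfowitz theorem \cite{KW}: a compact set spanning $\R^D$ carries a probability measure $\nu$ such that $(z^Tw)^2\le D\int(z'^Tw)^2d\nu(z')$ for every $z$ in the set and every $w\in\R^D$. Following the tensor argument of \cite{Barvinok}, let $k\le n$ and take the set of $u^{\otimes k}$ with $u$ in the dual unit ball of $N$. Its span has dimension $D=\binom{n+k-1}{k}\le(2en/k)^k$. With $w=y^{\otimes k}$ we obtain a norm
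\begin{align*}
M(y)=\Big(\int(u^Ty)^{2k}d\nu(u)\Big)^{\frac1{2k}},\qquad M\le N\le D^{\frac1{2k}}M .
\end{align*}
Since $N$ is absolute, these bounds survive averaging $\nu$ over sign changes of the coordinates. Then $M^{2k}$ is a polynomial of degree $k$ in $y_1^2,\ldots,y_n^2$, so it has sum order $k$. Also $\|B\|_M\le\gamma\sqrt{2en/k}$, which is at most one if $k\ge6\gamma^2n$.

For $k=1$, the norm $M$ comes from a diagonal inner product $\langle\cdot,\cdot\rangle$, and $M\le N\le\sqrt nM$. Given $y\ne0$, choose $u$ with $\langle u,\cdot\rangle\le N(\cdot)$ and $\langle u,y\rangle=N(y)$. Put $z=By/N(y)$. Then $M(u)\le\sqrt n$, $M(z)\le\gamma$ and $\langle u,z\rangle\le\gamma$. The quadratic form $\langle u,\cdot\rangle\langle z,\cdot\rangle$ has largest eigenvalue $\frac12(M(u)M(z)+\langle u,z\rangle)$, so
\begin{align*}
\langle y,By\rangle=\langle u,y\rangle\langle z,y\rangle\le\tfrac12\gamma(1+\sqrt n)M(y)^2 .
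\end{align*}
Thus $\mu_M(B-I)\le0$ when $\gamma\le2/(1+\sqrt n)$.
\end{proof}

\begin{thm}\label{thm:lower}
$\ks(n,\gamma)>\gamma^2n/(256\ln(14/\gamma))$.
\end{thm}
\begin{proof}
Let $k\ge1$ be an integer not exceeding the right-hand side. We show that $\ks>k$. Put $K=k\ln(en/k)$, $g=\gamma^2/64$ and $L=2\ln(14/\gamma)$. Then $k/n\le g/(2L)$ and $L\ge\ln(e/g)$. Since $u\ln(e/u)$ increases on $(0,1]$,
\begin{align*}
K/n\le\frac g{2L}(L+\ln2L)\le g .
\end{align*}
In particular $n>64K\ge64$, so $K\ge\ln(en)>5$ and $\sqrt{Kn}>8K>40$. We can therefore pick an integer $s$ with $\sqrt{Kn}/4<s\le\sqrt{Kn}/e$. Let $t=\lfloor K\rfloor+1$, so that $t<s$.

The fraction of $s$-element sets that meet a given one in at least $t$ points is at most
\begin{align*}
\binom st\Big(\frac sn\Big)^t\le\Big(\frac{es^2}{tn}\Big)^t\le e^{-t}.
\end{align*}
Greedy selection, as in the Gilbert--Varshamov bound, yields at least $e^t$ such sets with pairwise intersections of size at most $K$.

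To each selected set $U$ attach the $0$--$1$ vector recording which sets $S$ with $|S|\le k$ it contains. These vectors have $\sum_{i\le k}\binom ni\le e^K<e^t$ entries, so a nontrivial integer combination of them vanishes. Let $\U$ and $\U'$ list the sets with positive and negative coefficients, respectively, with the corresponding multiplicities. Each $S$ with $|S|\le k$, including $S=\emptyset$, lies in equally many members of the two lists. By inclusion--exclusion, the lists are $k$-indistinguishable. They have no common member, and $2K/s<8\sqrt{K/n}\le\gamma$. Corollary \ref{cor:sets} applies with $t_0=0$ and $t_1=K$.
\end{proof}

The hypotheses $v^TJ(x)\le c\one^T$ and $J(x)w\le c\one$ of \cite[Theorems 2 and 3]{Coogan16} are convex conditions on the Jacobian. We now find all Jacobian classes that yield flow separability. The Lyapunov function may depend on the system in any way.

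\begin{thm}\label{thm:conv}
Let $\A$ be a Jacobian class.

(a) Every $\A$-system has a flow Lyapunov function of max order one if and only if some $w>0$ satisfies $Aw<0$ for all $A\in\A$.

(b) Every $\A$-system has a flow Lyapunov function of sum order one if and only if some $p\in[1,\infty]$ and $v>0$ satisfy $\mu_{p,v}(A)<0$ for all $A\in\A$.
\end{thm}
\begin{proof}
\emph{Sufficiency.} Part (a) is \cite[Theorem 3]{Coogan16}. In (b), use $|f(x)|_{p,v}^p$ if $p<\infty$. If $p=\infty$, compactness gives $h>0$ with $\sup_x\|I+hJ(x)\|_{\infty,v}<1$. Since $\|\cdot\|_{q,v}\le n^{1/q}\|\cdot\|_{\infty,v}$, the system also contracts for a finite exponent $q$.

\emph{Necessity in (a).} Suppose no such $w$ exists. For a nonempty compact $\C\subset\A$, choose $s$ with $A+sI>0$ on $\C$. Apply Brouwer's theorem on the unit simplex $\Delta$ to the normalization of $u\mapsto(\max_{A\in\C}((A+sI)u)_i)_i$. This gives $u>0$ in $\Delta$ and $\lambda\in\R$ with
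\begin{align*}
\textstyle\max_{A\in\C}(Au)_i=\lambda u_i\qquad\forall i .
\end{align*}
Suppose $\lambda\le0$ along an increasing sequence of sets $\C$ exhausting $\A$. A limit point $w\in\Delta$ of the vectors $u$ then satisfies $Aw\le0$ on $\A$. Openness gives $Aw<0$, and the Metzler property gives $w>0$, contrary to assumption.

So $\lambda>0$ for some $\C$. Let $A^i$ attain the $i$th maximum. For small $\tau>0$, the pairs
\begin{align}\label{eq:pairs}
(u,b^i),\qquad b^i=u+\tau A^iu,\qquad i=1,\ldots,n,
\end{align}
are admissible, and $b^i_i=\theta u_i$ with $\theta=1+\tau\lambda>1$. For the system of Theorem \ref{thm:sim}, max order one gives $\Wb(\theta ru)\le\max_i\Wb(rb^i)\le\Wb(ru)$ for $r\ge r_0$. This contradicts radial unboundedness.

\emph{Necessity in (b).} Suppose no such $p,v$ exist. Failure for $p=\infty$ provides the pairs \eqref{eq:pairs}. Let $p_0=\ln n/\ln\theta$. For $(p,c)\in[0,p_0]\times\Delta$ and $y\ge0$ put
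\begin{align*}
\textstyle\Phi_{p,c}(y)=\sum_{i:\,y_i>0}c_iy_i^p .
\end{align*}
We first show that each $(p,c)$ has an admissible pair of nonnegative vectors with $\Phi_{p,c}(b)>\Phi_{p,c}(a)$.

If $p<1$ or $c$ has a zero entry, choose an index $l$, with $c_l=0$ if possible, and choose $i\ne l$ with $c_i>0$. Take any $A\in\A$, $a=e_l$ and $b=e_l+\tau Ae_l$. The increase is at least $c_i(\tau A_{il})^p-c_lO(\tau)$, which is positive for small $\tau$.

Otherwise put $v_i=c_i^{1/p}$. By assumption and openness, $\mu_{p,v}(A)>0$ for some $A\in\A$. Since $\abs(e^{tA}y)\le e^{tA}\abs(y)$, the norm $|\cdot|_{p,v}$ increases somewhere along a positive solution of $\dot y=Ay$. Hence $\nabla\Phi_{p,c}(a)^TAa>0$ for some $a>0$, and we take $b=a+\tau Aa$.

For a fixed pair, the strict inequality is open in $(p,c)$. So finitely many pairs $(a_j,b_j)$ serve all of $[0,p_0]\times\Delta$. Apply Theorem \ref{thm:sim} to these together with \eqref{eq:pairs}, and suppose $\sum_iW_i(f_i(x))$ is a Lyapunov function.

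Normalize $W_i(0)=0$, so that $W_i(s)=W(se_i)$. Then $\Wb(y)=\sum_iF_i(y_i)$, where each $F_i$ is continuous, nonnegative and tends to infinity. The pairs \eqref{eq:pairs} give $F_i(\theta ru_i)\le\Wb(ru)$, and hence $\Wb(\theta ru)\le n\Wb(ru)$, for $r\ge r_0$. Thus $F=\sum_iF_i$ satisfies $F(s)=O(s^{p_0})$. Define
\begin{align*}
H(q,R)=\int_R^\infty F(s)\frac{ds}{s^{q+1}},
\end{align*}
and let $p\in[0,p_0]$ be the infimum of the $q$ for which this converges. Choose $C>1$ so that all nonzero entries of the $a_j,b_j$ lie in $[1/C,C]$. We claim there is a sequence of $(q,R)$ with $q\to p$, $R\ge r_0$ and $H(q,R)<\infty$ along which
\begin{align}\label{eq:small}
\int_{R/C}^{RC}F(s)\frac{ds}{s^{q+1}}+\int_R^\infty\frac{ds}{s^{q+1}}=o(H(q,R)).
\end{align}

If $H(p,r_0)=\infty$, take $R=r_0$ and $q\downarrow p$. Then $H\to\infty$ while the first integral stays bounded. If $H(p,r_0)<\infty$, take $q=p$ and let $R\to\infty$ so that $H(p,RC)/H(p,R/C)\to1$, which again makes the first integral negligible. Such a sequence exists, since otherwise $H(p,R)=O(R^{-\delta})$ for some $\delta>0$, and the integral would converge at $q=p-\delta/2$. In both cases the second integral is negligible because $F(s)\to\infty$.

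Pass to a subsequence on which $H(q,R)^{-1}\int_R^\infty F_i(s)s^{-q-1}ds\to c_i$ for each $i$, so that $c\in\Delta$. By \eqref{eq:small} and a change of variable,
\begin{align*}
\frac1{H(q,R)}\int_R^\infty F_i(\alpha r)\frac{dr}{r^{q+1}}\to
\begin{cases}c_i\alpha^p,&\alpha\in[1/C,C],\\0,&\alpha=0.\end{cases}
\end{align*}
Integrating \eqref{eq:sim} against $r^{-q-1}$ now gives $\Phi_{p,c}(b_j)\le\Phi_{p,c}(a_j)$ for every $j$. This contradicts the choice of the pairs.
\end{proof}

\section{Examples}\label{sec:examples}
The first three examples sharpen Theorem \ref{thm:lower} for very small and very large orders. Each specifies finite data, which Theorem \ref{thm:sim} turns into a smooth system.

\begin{example}[Rows and columns]
Let $q=\lfloor\sqrt n\rfloor\ge2$ and arrange $q^2$ of the indices in a square. Let $\U$ list its rows and $\U'$ its columns. Each cell lies in one row and one column, so the lists are $1$-indistinguishable. Corollary \ref{cor:sets}, with $s=q$ and $t_0=t_1=1$, gives $\ks>1$ for $\gamma>2/(1+q)$. Together with Theorem \ref{thm:upper}, this shows that for square $n$,
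\begin{align*}
\ks(n,\gamma)=1\iff\gamma\le\frac2{1+\sqrt n}.
\end{align*}
For general $n$, the threshold is $(2+o(1))/\sqrt n$.
\end{example}

\begin{example}[Graphs of polynomials]
Let $1\le k\le\gamma\sqrt n/4$. Choose a prime $q\in(\sqrt n/2,\sqrt n]$, so that $2k/q<\gamma$, and identify $q^2$ of the indices with $\mathbb F_q^2$. Let $\U$ list the graphs of the polynomials of degree less than $k$, and $\U'$ those of the monic polynomials of degree $k$. As in Shamir's secret sharing scheme \cite{Shamir}, the values at any $k$ distinct points are uniformly distributed in both families. So the lists are $k$-indistinguishable.

Graphs from different lists share at most $k$ points, and Corollary \ref{cor:sets} gives $\ks>k$. Hence, for $k<n$, the gain at which sum order $k$ stops being sufficient lies between $\sqrt{k/(6n)}$ and $4k/\sqrt n$. No fixed order improves on the rate $n^{-1/2}$.
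\end{example}

\begin{example}[All components are needed]
We show that $\ks(n,\gamma)=n$ if $\gamma\ge1-10^{-5}/n$. The rate $1/n$ is optimal, since Theorem \ref{thm:upper} gives $\ks<n$ for $\gamma\le1-1/n$.

Let $v$ range over the vertices
\begin{align*}
\{\sqrt n,2\sqrt n\}\times\{\sqrt n,3\sqrt n\}\times\{0,1\}^{n-2}.
\end{align*}
Let $\pi_v=\pm1$ be the parity of the number of coordinates at their larger value. Put $\hat v=v/|v|_2$ and $\delta=1/(80\sqrt n)$, and note that $2n\le|v|_2^2\le14n$.

For $v\ne v'$, we have $\sum_{i<l}(v_iv'_l-v_lv'_i)^2\ge2n$. To see this, use the term $(1,2)$ if the vertices differ in the first two coordinates. Otherwise use the terms $(1,l)$ and $(2,l)$ for some $l$ with $v_l\ne v'_l$. By Lagrange's identity, $\rho:=|\hat v-\hat v'|_2\ge(98n)^{-1/2}\ge8\delta$. Define
\begin{align*}
d_v&=\pi_v\,\delta n\,(1/v_1,\,-1/v_2,\,0,\ldots,0)^T,\\
u_v&=\hat v-\delta\,d_v/|d_v|_2,\qquad N(y)=\textstyle\max_vu_v^T\abs(y).
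\end{align*}
Then $d_v\perp v$, $\delta/7\le|d_v|_2/|v|_2\le\delta$, $v+d_v\ge0$ and $u_v\ge0$. The function $N$ is an absolute norm with $N(v)\ge|v|_2$. Furthermore, for $v'\ne v$,
\begin{align*}
u_v^T(v+d_v)/|v|_2&\le1-\delta^2/7,\\
u_{v'}^T(v+d_v)/|v|_2&\le1-\tfrac12\rho^2+2\delta\rho+\delta^2\le1-15\delta^2 .
\end{align*}
Since $\delta^2/7>10^{-5}/n$, it follows that $N(v+d_v)<\gamma N(v)$. If $S$ omits an index, switching that coordinate of $v$ preserves $v_S$ and reverses $(d_v)_S$. Proposition \ref{prop:bal} therefore applies with $k=n-1$.
\end{example}

\begin{example}[Euclidean contraction in the plane]
Let $N(y)^2=y^TEy$ with $E=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Let $\A$ consist of the matrices with positive off-diagonal entries and $\mu_N<0$. If $y>0$ and $y^TEd<0$, then $d$ is admissible at $y$: take $A=(y+\tau d)y^TE/N(y)^2-I$ with $\tau>0$ small.

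If $\mu_{p,v}<0$ on $\A$, the gradient of $|\cdot|_{p,v}$ must therefore be parallel to $Ey$ at every $y>0$ where it exists. The ratio of the entries of $Ey$ is nonconstant and lies in $[1/2,2]$. For the gradient, this ratio is constant if $p=1$ and unbounded if $1<p<\infty$, and one entry vanishes if $p=\infty$. By Theorem \ref{thm:conv}, contraction in this Euclidean norm guarantees neither form in \eqref{eq:flowsep}.
\end{example}

\section{Discussion}\label{sec:discussion}
The lower bounds are specific to the flow. For a system with gain $\gamma$, the path $\omega(s)=f^{-1}(-s\one)$ satisfies $\omega'=(I-B)^{-1}\one\ge\one$. By monotonicity, the boxes $\{x:\omega(-s)\le x\le\omega(s)\}$, $s\ge0$, are forward invariant. So $\max_i|\omega_i^{-1}(x_i)|$ is a Lyapunov function, an instance of the known path construction \cite{DRW,Dirr}. One state variable per term thus always suffices, while $\lceil\gamma n\rceil$ velocities per term can be necessary. In particular, our bounds cannot extend to the agent separable functions of \cite{Coogan19}, whose terms see both $x_i$ and $f_i(x)$.

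If strict decrease is required, the obstruction already appears on a bounded set. In the proofs of Proposition \ref{prop:bal} and Theorem \ref{thm:max}, include the pairs with $\theta=1$ as well. Suppose $W$ has the excluded order and $W(f(x))$ decreases strictly in $\mathcal B$. The last assertion of Theorem \ref{thm:sim} then gives the contradiction $G(r_0)<G(r_0)$, or $\Wb(r_0\one)<\Wb(r_0\one)$.

The systems constructed in the appendix are bounded perturbations of linear ones. Replacing $f(x)$ by $\epsilon f(x/\epsilon)$ preserves the set of Jacobians and scales both $\mathcal B$ and the perturbation by $\epsilon$. The counterexamples can thus be taken uniformly as close as we like to a linear system, which has both kinds of flow separable Lyapunov function.

Finally, Al-Radhawi and Angeli \cite{AA} relate Lyapunov functions of reaction rates to common Lyapunov functions of a linear differential inclusion. There, one function must serve all kinetics. In Theorem \ref{thm:sim} the system is fixed first and the function is chosen afterwards. The connection with the inclusion is forced by the restriction on the order.

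\section{Conclusions}\label{sec:conclusions}
Contraction and monotonicity do not imply flow separability. For systems on $\R^n$ with any fixed gain, the order of a global flow Lyapunov function must in the worst case grow linearly with $n$. We found this order exactly for maxima. For sums, a factor $O(\log(2/\gamma))$ remains between our bounds, and we do not know whether the logarithm is needed. Our counterexamples have dense Jacobians, so the corresponding question for networks of bounded degree is also left open.

\appendix
\section{Proof of Theorem \ref{thm:sim}}
We modify a linear system on small, widely spaced patches. The patches are arranged so that a function of $n-1$ flow coordinates cannot distinguish them from a full grid. All norms below are Euclidean unless marked otherwise.

\begin{proof}[Proof of Theorem \ref{thm:sim}]
\emph{Step 1: constants.} Put $d_j=b_j-a_j$ and fix $A_0\in\A$. By \eqref{eq:open} and compactness of the segments, there is a compact convex set $\C\subset\A$ containing $A_0$ such that, for each $j$, the cone
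\begin{align*}
K_j=\{y:\ Ay=\lambda d_j\text{ for some }A\in\C,\ \lambda>0\}
\end{align*}
contains a neighborhood of $[a_j,b_j]$. Choose $\epsilon>0$ so that the closed $2\epsilon$-neighborhood $\C'$ of $\C$ lies in $\A$. Let $L\ge1$ bound $\|A\|$ and $\|A^{-1}\|$ on $\C'$.

Put $\rho_0=2L\sqrt n+1$. Choose $\rho_1>\rho_0$ and a smooth $\chi:\R^n\to[0,1]$ that equals one for $|\zeta|\le\rho_0$, vanishes for $|\zeta|\ge\rho_1$, and satisfies
\begin{align}\label{eq:cut}
|\zeta|\,|\nabla\chi(\zeta)|\le\epsilon/(2L).
\end{align}
A slowly varying function of $\ln|\zeta|$ does this when $\rho_1$ is large.

\emph{Step 2: one patch.} Let $y^0\in K_j$, with $Ay^0=\lambda d_j$ and $A\in\C$. Put $\ell(\eta)=d_j^T\eta/|d_j|^2$ and
\begin{align*}
h(\eta)=A^{-1}\eta+\lambda^{-1}\big(\ell(\eta)\eta-\tfrac12\ell(\eta)^2d_j\big).
\end{align*}
Since $\ell(d_j)=1$, differentiation gives
\begin{align}\label{eq:straight}
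Dh(\eta)\,d_j=(y^0+\eta)/\lambda .
\end{align}

We have $\lambda\ge|y^0|/(L|d_j|)$. So as $|y^0|\to\infty$, the map $Ah$ tends to the identity in $C^1$ on bounded sets, uniformly in all choices. By the inverse function theorem, there is $R>L\rho_1$ such that the following hold whenever $|y^0|\ge R$:
\begin{itemize}
\item $h$ maps the ball $|\eta|<2L\rho_1$ diffeomorphically onto a set containing the ball $|\zeta|\le\rho_1$;
\item the inverse $g$ satisfies $\|Dg-A\|\le\epsilon$;
\item $|h(\eta)|<\rho_0$ for $|\eta|_\infty\le2$.
\end{itemize}
To \emph{install a patch at $y^0$}, put $x^0=A_0^{-1}y^0$ and replace the field $A_0x$ by
\begin{align*}
f(x^0+\zeta)=y^0+A_0\zeta+\chi(\zeta)\big(g(\zeta)-A_0\zeta\big),\quad|\zeta|\le\rho_1 .
\end{align*}
This joins $A_0x$ smoothly, and the patch avoids the origin. Its Jacobian is
\begin{align*}
\big[(1-\chi)A_0+\chi Dg\big]+\big(g(\zeta)-A_0\zeta\big)\nabla\chi^T .
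\end{align*}
The bracket is within $\epsilon$ of $\C$. Since $|g(\zeta)-A_0\zeta|\le2L|\zeta|$, the last term has norm at most $\epsilon$ by \eqref{eq:cut}. So the Jacobian lies in $\C'$.

At $x=x^0+h(\eta)$ with $|\eta|_\infty\le2$, we have $f(x)=y^0+\eta$ and $J(x)=Dh(\eta)^{-1}$. By \eqref{eq:straight}, the flow there satisfies
\begin{align}\label{eq:const}
\dot y=\lambda d_j\qquad\text{for }|y-y^0|_\infty\le2 .
\end{align}

\emph{Step 3: placing the patches.} Choose an integer $Q>2L\rho_1$, let $P=mQ^n+1$, and define
\begin{align*}
\textstyle\Lambda_j=\{y\in\mathbb Z^n:\ \sum_iQ^{i-1}y_i\equiv jQ^n\pmod P\}.
\end{align*}
Suppose $y\in\Lambda_j$, $y'\in\Lambda_{j'}$ and $|y-y'|_\infty<Q$. The integer $\sum_iQ^{i-1}(y_i-y'_i)-(j-j')Q^n$ is divisible by $P$ and has modulus less than $P$, so it is zero. Reducing it modulo $Q,Q^2,\ldots,Q^n$ in turn gives $y=y'$, and then $j=j'$.

For each $j$, install a patch with direction $d_j$ at every $y^0\in\Lambda_j\cap K_j$ with $|y^0|\ge R$. Distinct centers $x^0$ are at least $Q/L>2\rho_1$ apart, so the patches are disjoint. The result is an $\A$-system, and $|f(x)-A_0x|\le2L\rho_1$ everywhere.

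\emph{Step 4: averaging.} Let $\Xi=\{0,\ldots,P-1\}^n$. The segments $[a_j,b_j]$ avoid the origin. We may therefore choose $r_0\ge1$ so that, for $r\ge r_0$, each point within $\ell_\infty$ distance $P$ of $[ra_j,rb_j]$ lies in $K_j$ and has norm at least $R$. Fix such an $r$ and a point $y\in[ra_j,rb_j]$. With $\lfloor y\rfloor$ taken entrywise, put
\begin{align*}
\Xi_y=\{\xi\in\Xi:\ \lfloor y\rfloor+\xi\in\Lambda_j\}.
\end{align*}
Since $Q$ and $P$ are coprime, each axis-parallel line of $\Xi$ contains exactly one point of $\Xi_y$. A function on $\Xi$ that ignores some coordinate thus has the same average and the same maximum over $\Xi_y$ as over $\Xi$. Apply this to each term of $W$. It follows that, for every $z\in\R^n$, $\Wb(z)$ is the average, respectively the maximum, of $W(z+\xi)$ over $\xi\in\Xi_y$ alone.

For $\xi\in\Xi_y$, there is a patch with direction $d_j$ at $\lfloor y\rfloor+\xi$. Let $0<\tau\le1/|d_j|_\infty$. By \eqref{eq:const}, the flow of some trajectory moves from $y+\xi$ to $y+\xi+\tau d_j$. Hence $W(y+\tau d_j+\xi)\le W(y+\xi)$ for all $\xi\in\Xi_y$, and so
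\begin{align*}
\Wb(y+\tau d_j)\le\Wb(y).
\end{align*}
Finitely many such steps lead from $ra_j$ to $rb_j$, which proves \eqref{eq:sim}.

For $r=r_0$ the argument uses finitely many compact trajectory arcs, chosen independently of $W$. Let $\mathcal B$ contain them. Strict decrease along these arcs makes every step strict, because $\Xi_y$ is finite.
\end{proof}

\end{document}
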